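\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\E}{E}

\title{Learning When Old Models Persist: Limitations of All Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data is increasingly labeled by earlier models. When a fraction $\alpha<1$ of the labels comes from the most recent model, ERM can stall, but other algorithms still learn every VC class. We ask whether this remains true when older models stay in use and the learner does not know which model answers which inputs.

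For $\alpha\ge1/2$ it does not. No algorithm converges to the true concept on every instance, even for halfplanes in $\R^2$. We characterize the classes that remain learnable by a variant of the star number, which also determines their optimal rate up to a constant factor. We then show that every VC class is learnable again when inputs do not repeat and can be hashed. With $n$ examples per round and VC dimension $d$, our algorithm has error
\[
\tilde O\Big(\big(\tfrac{d}{(1-\alpha)nt}\big)^{1/\sqrt2}\Big)
\]
in every round $t$. The exponent $1/\sqrt2$ is optimal, already for unions of two intervals under the uniform distribution.
\end{abstract}

\section{Introduction}

Once a model is released, its outputs begin to appear in the data on which its successors are trained. Retraining on such data can degrade performance, an effect known as model collapse \citep{shumailov}. A basic question is whether collapse is a defect of particular training procedures, or whether synthetic data destroys information that no procedure can recover.

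\citet{amin} gave an encouraging answer for PAC learning. In their model, each new example is labeled by the latest classifier with probability $\alpha$, and by the true concept otherwise. They show that ERM can stall when $\alpha>1/2$. They also give an algorithm that learns every VC class, for every $\alpha<1$, with error $\tilde O(t^{-1/2})$ in round $t$. In that model, collapse can always be avoided by changing the algorithm.

Their algorithm relies on each model ceasing to produce data as soon as the next one is released. We remove this assumption, and study a setting with three features:

\begin{itemize}\itemsep=0in
\item {\bf Persistence.} A synthetic label may come from any model released so far. Old versions stay in service, and their outputs are cached and copied.
\item {\bf Heterogeneity.} Different inputs are served by different versions, in proportions that the learner does not know.
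\item {\bf Continual release.} The learner publishes a model in every round, and is judged on all of them.
\end{itemize}

Natural labels still arrive on every input, at a known rate, forever. The difficulty is that an input on which two released models disagree may never again receive an informative label. Correcting a mistake can therefore use up the evidence needed for later corrections. We determine what can be learned under this constraint, and how fast.

\subsection{Our Contributions}

\paragraph{Mean estimation.} We start with the mean estimation problem of \citet{amin}, where the obstruction is easiest to see. If old estimates persist with unknown weights, then no estimator is consistent, for any $\alpha\in(0,1)$ (Theorem~\ref{thm:mean}).

\paragraph{Which classes can be learned.} In PAC learning, ERM has error $\tilde O(1/t)$ when $\alpha<1/2$. For $\alpha\geq1/2$ we show that \emph{every} algorithm fails to converge on some instance of learning halfplanes (Theorem~\ref{thm:halfplanes}). We then identify the parameter $\rho(F)$ that takes the place of the VC dimension. A class $F$ has a distribution-free learning rate if and only if $\rho(F)<\infty$, and the optimal rate is then $\Theta\big(\rho(F)/((1-\alpha)nt)\big)$ for large $t$ (Theorem~\ref{thm:char}).

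\paragraph{The optimal rate for VC classes.} The impossibility results use inputs that recur. Our main result concerns inputs that do not, which we model by attaching an independent random nonce to each input. Every class of VC dimension $d$ can then be learned with error
\[
\tilde O\Big(\big(\tfrac{d}{(1-\alpha)nt}\big)^{1/\sqrt2}\Big)
\]
in all rounds simultaneously (Theorem~\ref{thm:upper}). For inputs with a bounded density, hashing replaces the nonces over any prescribed number of rounds (Corollary~\ref{cor:hash}). For $\alpha\ge1/2$ we prove a lower bound that matches in $d$, $\alpha$, $n$ and $t$, up to logarithmic factors (Theorem~\ref{thm:lower}). Thus the optimal exponent drops from $1$ to $1/\sqrt2$ at $\alpha=1/2$.

These lower bounds need no adaptive adversary. The mixing proportions are fixed in advance, and involve at most two models on any input in any round. The upper bounds in Theorems~\ref{thm:char} and~\ref{thm:upper} hold even against an adaptive adversary.

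\subsection{Related work}

Positive results on recursive training usually take new synthetic data from the latest model. \citet{wang} obtain convergence rates for general generative models under this assumption. \citet{kg1,kg2} prove minimax bounds for discrete distributions, and note that the assumption may fail in practice. The masking procedure of \citet{kg2}, like the simple algorithm of \citet{amin}, occasionally releases a bad model in order to obtain better data in the next round. This gives no protection when the earlier models remain in use.

\paragraph{Replay.} The closest work is that of \citet{dmitriev}, who introduced online learning against an adversary that may replay the label of any earlier hypothesis. \citet{racca} study replay for language generation. The adversary of \citet{dmitriev} may withhold true labels indefinitely, and only mistakes on true labels are counted. They characterize the mistake bound for adversarial inputs by an extended threshold dimension, which is infinite already for thresholds on the line. For i.i.d.\ inputs and general classes they leave a gap. In our setting true labels arrive at a guaranteed rate, and the objective is generalization error. We use two of their ideas. Lemma~\ref{lem:trap} is a statistical form of their \emph{trap regions}, and the upper bound in Theorem~\ref{thm:char} uses their closure algorithm around a reference function.

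\paragraph{PAC learning.} The closure algorithm goes back to \citet{natarajan} and \citet{hsw}. The star number is due to \citet{hy}. Its minimum over centers, on which $\rho$ is based, was studied by \citet{hanneke}, who related it to intersection-closed classes. Lemma~\ref{lem:pu} is a robust form of learning from positive and unlabeled examples \citep{liu}, a tool that \citet{amin} brought to this problem. Using a hash to restrict a model's outputs is familiar from watermarking \citep{kirchenbauer}. To our knowledge, the reserve schedule of Section~\ref{sec:upper} and the exponent it attains are new.

Throughout, $\beta=1-\alpha$ denotes the fraction of natural data.

\section{Mean Estimation}

\subsection{Setup}

Let $\mu\in\R^d$ be unknown, and let $U_1,U_2,\ldots$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$. In round $t$ the learner observes $X_t$ and releases an estimate $Y_t$, which may be any randomized function of $X_1,\ldots,X_t$. The observations are
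\[
X_1=\mu+U_1,\qquad X_t=\beta\mu+\alpha\sum_{s<t}\pi_t(s)Y_s+U_t\quad(t\ge2),
\]
where each $\pi_t$ is a fixed but unknown probability vector. The process of \citet{amin} has $\pi_t(t-1)=1$, and there the running average is consistent for every $\alpha<1$.

\subsection{Unknown Weights}

Once two different estimates have been released, a shift of weight from one to the other looks exactly like a shift of $\mu$.

\begin{theorem}\label{thm:mean}
Let $\alpha\in(0,1)$. No estimator satisfies $Y_t\to\mu$ in probability for all $\mu$ and all $(\pi_t)$.
\end{theorem}

\begin{proof}
Suppose one does. Draw $\mu\sim N(0,I)$ and $q\sim\mathrm{Unif}[0,1]$ independently, and fix $T\ge2$. For $t\le T$ let $\pi_t(t-1)=1$. For $t>T$ put weight $q$ on $Y_1$ and $1-q$ on $Y_T$. Let $H$ consist of $X_1,\ldots,X_T$ and the learner's randomness, and put $\nu=\beta\mu+\alpha q(Y_1-Y_T)$. Then $X_t=\nu+\alpha Y_T+U_t$ for $t>T$.

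By bounded convergence, $Y_t\to\mu$ in probability under the prior. The noise after round $T$ is independent of $(\mu,H,\nu)$, so $\mu$ is almost surely a function of $(H,\nu)$. On the other hand, $(\mu,q)$ has a joint density given $H$, and hence so does $(\nu,q)$. So $q$ has a density given $(H,\nu)$. Since $\beta\mu=\nu-\alpha q(Y_1-Y_T)$, we must have $Y_T=Y_1$ almost surely.

This holds for every $T$. In the process with $\pi_t(t-1)=1$ for all $t$, the estimate therefore never moves, and so $Y_1=\mu$ almost surely. This is impossible, because $\mu$ has a density given $X_1$.
\end{proof}

\section{PAC Learning}

Binary labels behave differently in two ways. A minority of synthetic labels can be outvoted, and a learner can change its answer on some inputs while leaving others untouched. We now study how much these two facts help.

\subsection{Setup}

Let $F\subseteq\{0,1\}^\CX$ be a concept class, $f^*\in F$ the true concept, and $D$ a distribution on $\CX$. The loss of a classifier is $L(f)=\Pr_{x\sim D}[f(x)\ne f^*(x)]$. A \emph{replay rule} $\pi$ specifies, for each $t\ge1$ and $x\in\CX$, a distribution $\pi_t(\cdot\mid x)$ on $\{0,\ldots,t-1\}$. An \emph{instance} is a triple $(D,f^*,\pi)$. Algorithm~\ref{alg:protocol} gives the protocol. The protocol of \citet{amin} corresponds to the \emph{latest-model rule} $\pi_t(t-1\mid x)=1$.

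\begin{algorithm2e}[!ht]
\caption{Recursive learning with persistent models\label{alg:protocol}}
\DontPrintSemicolon
\KwIn{Instance $(D,f^*,\pi)$, batch size $n\ge1$, contamination rate $\alpha\in[0,1)$.}
In round $0$ the learner receives $n$ natural examples $(x,f^*(x))$ with $x\sim D$, and releases $f_0$.\;
\For{$t=1,2,\ldots$}{
\For{$i=1,\ldots,n$}{
Draw $x\sim D$.\;
With probability $\beta$, set $y=f^*(x)$ (a \emph{natural} example).\;
Otherwise, draw $s\sim\pi_t(\cdot\mid x)$ and set $y=f_s(x)$ (a \emph{synthetic} example).\;
Give $(x,y)$ to the learner.\;
}
The learner releases $f_t:\CX\to\{0,1\}$.\;
}
\end{algorithm2e}

The learner knows $F$, $n$ and $\alpha$. It may be randomized, may release functions outside $F$, and has no computational constraints. Appendix~\ref{app:stochastic} treats models that flip fresh coins on each query. As usual, we assume that the maps involved are measurable.

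The upper bounds in Theorems~\ref{thm:char} and~\ref{thm:upper} use only that each synthetic label lies in the set $\{f^*(x),f_0(x),\ldots,f_{t-1}(x)\}$. It may be chosen by an adversary who knows $f^*$, the released models and the examples so far. In particular, those bounds allow any unknown, input-dependent contamination rate that is at most $\alpha$.

\paragraph{Problem Statement.} A learner is \emph{consistent} on an instance if $\E[L(f_t)]\to0$. The class $F$ is \emph{learnable} if there are a learner and a sequence $\varepsilon_t\to0$ such that $\E[L(f_t)]\le\varepsilon_t$ for every instance and every $t$. We want to know which classes are learnable, and the best possible $\varepsilon_t$.

\begin{remark}
For $\alpha<1/2$ this is learning with bounded label noise \citep{sloan,massart}. On the set where an empirical risk minimizer differs from $f^*$, synthetic examples must be at least as numerous as natural ones. Relative deviation bounds for VC classes \citep[Theorem 5.1]{bbl} then give ERM an expected error of $O\big(d\log(2nt)/((1-2\alpha)^2nt)\big)$, where $d$ is the VC dimension.
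\end{remark}

\subsection{Arbitrary Algorithms and Halfplanes}

Our first result extends the failure of ERM to all learners.

\begin{theorem}\label{thm:halfplanes}
Let $F$ be the class of halfplanes in $\R^2$, let $\alpha\in[1/2,1)$, and let $n\geq1$. For every learner there is an instance with $\limsup_{t\to\infty}\E[L(f_t)]>0$.
\end{theorem}

The reason is that a consistent learner cannot risk changing its answer on an input whose label is not implied by the other labels. If it does, its old and new answers can be mixed so that all later labels on that input are fair coins.

\begin{lemma}\label{lem:trap}
Let $\alpha\ge1/2$, and suppose a learner is consistent on every instance with a finitely supported distribution. Let $D$ have finite support, and let $h,h'\in F$ differ at exactly one point $z$ of that support. Run the learner with target $h$ and the latest-model rule. For every $T$, almost surely, either $z$ has appeared in a natural example in rounds $0,\ldots,T$, or $f_T(z)=f_0(z)$.
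\end{lemma}

\begin{proof}
Suppose not. Then for some $T$ and $y$ the following event $\mathcal E$ has positive probability: $z$ appears in no natural example through round $T$, $f_0(z)=y$, and $f_T(z)=1-y$.

Consider two instances, with targets $h$ and $h'$. Both use the latest-model rule, except at $z$ in rounds $t>T$. For each target, exactly one of the indices $0$ and $T$ gives the wrong label at $z$ on $\mathcal E$. The rule picks that index with probability $1/(2\alpha)$, and the other index otherwise.

Couple the two runs using the same inputs, the same learner randomness and, through round $T$, the same choice of natural examples. On $\mathcal E$ they coincide through round $T$. After that, each label at $z$ is wrong with probability $\alpha\cdot\frac1{2\alpha}=\frac12$ in both runs, and the targets and rules agree on the rest of the support. So on $\mathcal E$ the runs can be coupled to coincide forever. Every classifier is wrong at $z$ for one of the two targets. Hence the two expected losses sum to at least $\Pr[\mathcal E]D(z)>0$ in every round, which contradicts consistency.
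\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfplanes}]
Suppose a learner is consistent on all instances. Write points as $(u,v)$, and let $x_0=(0,-100)$. Let $q(z)$ be the probability that $f_0(z)=1$ when round $0$ consists of $n$ copies of $x_0$ with label $0$. One of the sets $\{q\ge1/2\}$ and $\{q<1/2\}$ has positive area in $[-1,1]^2$.

In the first case, Fubini's theorem gives a $c\in[-2,2]$ such that the arc $\Gamma=\{(u,c-u^2):|u|\le1\}$ meets $\{q\geq 1/2\}$ in positive length. Take $f^*=\indic{v\ge10}$. In the second case, some arc $\Gamma=\{(u,c+u^2):|u|\le1\}$ with $c\in[-2,2]$ meets $\{q<1/2\}$ in positive length. Take $f^*=\indic{v\ge-10}$.

Let $D$ put half its mass on $x_0$ and spread the rest uniformly on $\Gamma$, and use the latest-model rule. With positive probability, $f_0$ misclassifies an independent uniform point $z\in\Gamma$. By consistency, there is a $T$ with $\Pr[f_T(z)\ne f_0(z)]>0$. Almost surely $z$ is not among the inputs of rounds $0,\ldots,T$. We can therefore fix a sequence of $n(T+1)$ inputs in $\Gamma\cup\{x_0\}$, and a point $z\in\Gamma$ outside it, conditioned on which $f_T(z)\ne f_0(z)$ has positive probability.

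Let $D'$ be uniform on the set consisting of these inputs and $z$. The same input sequence has positive probability under $D'$. Consider the closed halfplane above the tangent to $\Gamma$ at $z$, with the tangent raised slightly in the second case. On the support of $D'$ it differs from $f^*$ exactly at $z$. This contradicts Lemma~\ref{lem:trap}.
\end{proof}

\subsection{Characterizing the Learnable Classes}

Lemma~\ref{lem:trap} turns out to be the only obstruction. A \emph{star} of size $k$ in a class $G$ consists of points $x_1,\ldots,x_k$ and concepts $h_0,\ldots,h_k\in G$ such that, for $i,j\in[k]$, we have $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$. The star is \emph{opposed to} a function $g:\CX\to\{0,1\}$ if $h_0(x_j)\ne g(x_j)$ for all $j$. Let $s_g(G)$ be the supremum of the sizes of such stars. The quantity $\min_g s_g(G)$ is the minimum star number of \citet{hanneke}. To account for the clean round, let $F_{x,y}=\{f\in F:f(x)=y\}$ and define
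\[
\rho(F)=\sup_{(x,y):\,F_{x,y}\neq\emptyset}\ \ \min_{g:\CX\to\{0,1\}}s_g(F_{x,y}).
\]

\begin{theorem}\label{thm:char}
Let $\alpha\in[1/2,1)$ and $n\ge1$.
\begin{enumerate}
\item[(a)] If $\rho(F)<\infty$, some learner has $\E[L(f_t)]\le\rho(F)/(\beta nt)$ on every instance, for all $t\ge1$.
\item[(b)] If a learner is consistent on every instance with a finitely supported distribution, then for every $t\ge1$ there is such an instance with
\[
\E[L(f_t)]\ge\frac1{16}\min\Big\{\frac1n,\frac{\rho(F)}{\beta nt}\Big\}.
\]
\end{enumerate}
In particular, $F$ is learnable if and only if $\rho(F)<\infty$.
\end{theorem}

\begin{proof}
(a) Let $(x_0,y_0)$ be the first example, let $G=F_{x_0,y_0}$, and choose $g$ with $s_g(G)\le\rho(F)$. Release $f_0=g$. Call an example $(x,y)$ a \emph{correction} if $y\ne g(x)$. Let $G_t$ be the set of concepts in $G$ that agree with all corrections from rounds $1,\ldots,t$. Set $f_t(x)=1-g(x)$ if every concept in $G_t$ differs from $g$ at $x$, and $f_t(x)=g(x)$ otherwise.

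We claim that every released model is correct wherever $g$ is. If this holds before round $t$, corrections occur only where $g$ is wrong. They then carry true labels, so $f^*\in G_t$ and the claim holds for $f_t$.

Condition on $(x_0,y_0)$ and on the number $m$ of natural examples in rounds $1,\ldots,t$. Together with a test point, they form $m+1$ i.i.d.\ points. Call one of these points \emph{exposed} if $g$ is wrong on it, and some concept in $G$ is wrong on it but correct on all the other points on which $g$ is wrong. The exposed points form a star opposed to $g$, with $h_0=f^*$. So there are at most $\rho(F)$ of them. If $f_t$ errs on the test point, that point is exposed. By symmetry this has probability at most $\rho(F)/(m+1)$. Finally, $\E[1/(m+1)]\le1/(\beta nt)$ for $m\sim\mathrm{Bin}(nt,\beta)$.

(b) Fix an integer $k$ with $1\le k\le\rho(F)$, and choose $(x_0,y_0)$ with $\min_g s_g(F_{x_0,y_0})\ge k$. Let $g(z)$ be a most likely value of $f_0(z)$ when round $0$ consists of $n$ copies of $(x_0,y_0)$. Take a star $x_1,\ldots,x_k$, $h_0,\ldots,h_k$ in $F_{x_0,y_0}$ opposed to $g$. It does not contain $x_0$, since all concepts in $F_{x_0,y_0}$ agree there. Give each $x_i$ mass
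\[
w=\min\Big\{\frac1{2nk},\frac1{2\beta nt}\Big\},
\]
and give the remaining mass to $x_0$. Use the target $h_0$ and the latest-model rule.

Fix $i\in[k]$. Round $0$ contains only $x_0$ with probability at least $1-nkw\ge1/2$. Given this, $f_0(x_i)=g(x_i)\ne h_0(x_i)$ with probability at least $1/2$. Independently, $x_i$ appears in no natural example in rounds $1,\ldots,t$ with probability at least $1-\beta ntw\ge1/2$. When all three events occur, Lemma~\ref{lem:trap} applied to $h_0$ and $h_i$ shows that $f_t$ errs on $x_i$. Hence $\E[L(f_t)]\ge kw/8$. Take $k=\rho(F)$ if this is finite, and $k=t$ otherwise.
\end{proof}

If $F$ is intersection-closed, the points of any star opposed to $g\equiv0$ are shattered. So $\rho(F)$ is at most the VC dimension, and thresholds, intervals and boxes keep the rate $1/t$.

The following pattern rules this out. Say that $F$ \emph{contains the $K\times M$ grid} if there are $KM$ points, arranged in $K$ rows of length $M$, on which $F$ realizes the empty set, every row, and every row with one point removed.

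\begin{corollary}\label{cor:grid}
For $\alpha\geq1/2$, a class that contains all finite grids is not learnable. This includes halfplanes and unions of two intervals.
\end{corollary}

\begin{proof}
Take a $(k+1)\times k$ grid and a point $x_0$ in its last row, and let $g$ be arbitrary. If $g$ vanishes on one of the first $k$ rows, that row is a star in $F_{x_0,0}$ opposed to $g$, with $h_0$ the row itself. Otherwise each of these rows has a point with $g=1$, and these points form such a star, with $h_0$ the empty set. So $\rho(F)\ge k$ for all $k$. Appendix~\ref{app:grid} constructs the grids for the two classes.
\end{proof}

\subsection{Universal Algorithm for Non-Repeating Inputs}\label{sec:upper}

Lemma~\ref{lem:trap} needs a single input with positive probability. If inputs are long documents or real vectors that do not recur, the learner can hash them, and treat a random fraction of every region differently from the rest. We model this by giving each input $x$ an independent \emph{nonce} $(b,u)$, uniform on $\{0,1\}\times[0,1]$. The nonce is part of the input. The learner sees it, models may depend on it, and the loss averages over it. The true concept ignores it, and it is independent of whether the example is natural.

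For the rest of the paper, $p=1/\sqrt2$.

\begin{theorem}\label{thm:upper}
Let $F$ have VC dimension $d\geq1$, let $\alpha\in[0,1)$, and suppose inputs carry nonces. There is a learner such that, on every instance and for all $t\ge0$,
\[
\E[L(f_t)]\le C\log^2(2N)\Big(\frac{d}{\beta N}\Big)^{1/\sqrt2},\qquad N=n(t+1),
\]
where $C$ is an absolute constant.
\end{theorem}

The learner maintains two \emph{reserve functions} $a^0,a^1:\CX\to[0,1]$. An input $(x,b,u)$ is \emph{reserved} if $u\le a^b(x)$. Every model answers $b$ on reserved inputs, and the reserves only shrink. So on a reserved input all past models agree, and a label $y\neq b$ must be correct. We call such an example \emph{confirmed}.

Either of the two reserves is enough to learn $f^*$ in a region. One reveals it through confirmed examples, and the other through their absence. The next lemma makes this precise, and is proved in Appendix~\ref{app:pu}.

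\begin{lemma}\label{lem:pu}
Fix reserve functions $a^0,a^1$. Consider $m$ fresh examples, and suppose that every model used to label them answers $b$ on reserved inputs. There is a rule, which does not depend on $\alpha$, that selects $h\in F$ from these examples so that
\[
\E\Big[\max\{a^0(x),a^1(x)\}\cdot\indic{h(x)\ne f^*(x)}\Big]\le\frac{C_0\,d\log(2m)}{\beta m}.
\]
The expectation is over the examples and an independent $x\sim D$, and $C_0$ is an absolute constant.
\end{lemma}

Reserves have a cost, because a reserved input with $b\ne f^*(x)$ is misclassified. Reserving a fraction $a$ everywhere gives an error of order $a+1/(at)$, which is at best $t^{-1/2}$. We improve on this in two ways. First, the reserve that agrees with the current hypothesis costs nothing extra, so we leave it alone. Second, the opposite reserve can stay large wherever the hypothesis has recently changed, because such regions have small probability. The better a region was being observed when the change occurred, the smaller it must be.

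\paragraph{Algorithm.} Fix an integer $m\ge1$. List the examples in order of arrival, starting with round $0$, and divide them into \emph{epochs}, where epoch $k\ge1$ has $m2^k$ examples. After epoch $k$ the learner holds a hypothesis $h_k\in F$, reserves $a_k^0,a_k^1$, and a weight function $w_k:\CX\to[1,\infty)$. Initially $h_0\in F$ is arbitrary and $a_0^0=a_0^1=w_0=1$. Define
\[
A_k(x)=\max\{a_k^0(x),a_k^1(x)\},\qquad
g_k(x,b,u)=\begin{cases}b&\text{if }u\le a_k^b(x),\\ h_k(x)&\text{otherwise.}\end{cases}
\]
At the end of each round the learner releases $g_k$, where $k$ is the number of completed epochs. Algorithm~\ref{alg:update} gives the update.

\begin{algorithm2e}[!ht]
\caption{Reserve update at the end of epoch $k$\label{alg:update}}
\DontPrintSemicolon
\KwIn{$h_{k-1}$, $a^0_{k-1}$, $a^1_{k-1}$, $w_{k-1}$, and the examples of epoch $k$.}
Select $h_k$ by Lemma~\ref{lem:pu}, with reserves $a^0_{k-1},a^1_{k-1}$.\;
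\ForEach{$x\in\CX$}{
$y\gets h_k(x)$\;
\eIf{$y\ne h_{k-1}(x)$}{$w_k(x)\gets\max\{w_{k-1}(x),\,2^kA_{k-1}(x)\}$\;}{$w_k(x)\gets w_{k-1}(x)$\;}
$a_k^{y}(x)\gets a_{k-1}^{y}(x)$\;
$a_k^{1-y}(x)\gets\min\{a_{k-1}^{1-y}(x),\,2^{-pk}w_k(x)\}$\;
}
\end{algorithm2e}

The key property is that no sequence of hypotheses can deplete both reserves too quickly. This is where the value of $p$ enters.

\begin{lemma}\label{lem:reserve}
For every sequence $h_0,h_1,\ldots$, every $x$ and every $k\ge0$, we have $A_k(x)\ge2^{-(1-p)k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $k$ epochs are complete after $N$ examples, so that $N<m2^{k+2}$. We will show that
\begin{equation}\label{eq:general}
\E[L(g_k)]\le C_1\Big(1+\frac{d\log^2(2N)}{\beta m}\Big)\Big(\frac mN\Big)^p
\end{equation}
for an absolute constant $C_1$. The theorem follows by taking $m=\lceil d/\beta\rceil$. The bound is trivial for $k=0$, so assume $k\ge1$. Then $m2^k\le N$.

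Every model used to label an example of epoch $j$ is one of $g_0,\ldots,g_{j-1}$. Since reserves only shrink, all of these answer $b$ when $u\le a^b_{j-1}(x)$. Put $\Lambda=C_0d\log(2N)/(\beta m)$. Applying Lemma~\ref{lem:pu} conditionally on the earlier epochs gives
\begin{equation}\label{eq:weighted}
\E\big[A_{j-1}(x)\indic{h_j(x)\ne f^*(x)}\big]\le\Lambda2^{-j}\qquad(1\le j\le k).
\end{equation}
If $g_k$ errs on $(x,b,u)$, then either $h_k$ errs on $x$, or the input is reserved and $b\ne h_k(x)$. We bound the two probabilities separately.

\emph{Errors of the hypothesis.} By Lemma~\ref{lem:reserve} and \eqref{eq:weighted},
\[
\Pr[h_k(x)\ne f^*(x)]\le2^{(1-p)k}\cdot\Lambda2^{-k}=\Lambda2^{-pk}.
\]

\emph{Errors of the reserve.} By the last line of the update, these have probability at most $2^{-pk}\E[w_k(x)]$. Moreover,
\[
w_k(x)\le1+\sum_{j=1}^k2^jA_{j-1}(x)\indic{h_j(x)\ne h_{j-1}(x)}.
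\]
The term $j=1$ is at most $2$. For $j\ge2$, a change of hypothesis means that $h_j$ or $h_{j-1}$ is wrong at $x$. Since $A_{j-1}\le A_{j-2}$, inequality \eqref{eq:weighted} bounds the expectation of the $j$th term by $2^j(\Lambda2^{-j}+\Lambda2^{-(j-1)})=3\Lambda$. So $\E[w_k(x)]\le3+3(k-1)\Lambda$.

Together these give $\E[L(g_k)]\le3(1+k\Lambda)2^{-pk}$. Since $k\le\log_2N$ and $2^{-k}<4m/N$, this proves \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Fix $x$ and drop it from the notation. Let $P_k=a_k^{h_k}$ be the reserve that agrees with the current hypothesis, and let $Q_k=a_k^{1-h_k}$ be the other one. We first show by induction that
\begin{equation}\label{eq:invariant}
P_k\ge w_k^{-p},\qquad Q_k\ge\min\{w_k^{-p},\,2^{-pk}w_k\}.
\end{equation}
Both inequalities hold for $k=0$.

\emph{Case 1: $h_k=h_{k-1}$.} Here $w_k=w_{k-1}$, $P_k=P_{k-1}$ and $Q_k=\min\{Q_{k-1},2^{-pk}w_k\}$. So \eqref{eq:invariant} is preserved.

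\emph{Case 2: $h_k\ne h_{k-1}$.} The reserves exchange roles, so $P_k=Q_{k-1}$ and $Q_k=\min\{P_{k-1},2^{-pk}w_k\}$. Write $w=w_{k-1}\geq1$. Since $A_{k-1}\ge P_{k-1}\ge w^{-p}$, we have $w_k\ge\max\{w,2^kw^{-p}\}$. Therefore
\[
w_k^{-p}\le\min\{w^{-p},\,2^{-pk}w^{p^2}\}\le\min\{w^{-p},\,2^{-p(k-1)}w\}\le Q_{k-1}=P_k.
\]
The bound on $Q_k$ follows from $P_{k-1}\ge w^{-p}\ge w_k^{-p}$.

We now prove the lemma by a second induction, starting from $A_0=1$. If neither reserve decreases in step $k$, then $A_k=A_{k-1}$ and we are done. Otherwise $Q_k=2^{-pk}w_k$. A maximum is at least a weighted geometric mean, so
\[
A_k\ge P_k^{\frac1{1+p}}\,Q_k^{\frac p{1+p}}\ge\big(w_k^{-p}\big)^{\frac1{1+p}}\big(2^{-pk}w_k\big)^{\frac p{1+p}}=2^{-\frac{p^2}{1+p}k}.
\]
Since $p^2=1-p^2$, we have $p^2/(1+p)=1-p$.
\end{proof}

When inputs rarely collide, the learner can supply the nonces itself.

\begin{corollary}\label{cor:hash}
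Let $\CX=[0,1]^r$, let $F$ have VC dimension $d\geq1$, and fix any $B$ and $T$. In the original protocol, without nonces, there is a learner that satisfies the bound of Theorem~\ref{thm:upper} for all $t\le T$, on every instance whose distribution has a density bounded by $B$. The constant does not depend on $r$, $B$ or $T$.
\end{corollary}

\begin{proof}
Partition $\CX$ into finitely many parts of volume at most $1/(Bn^3(T+1)^3)$. Draw an independent nonce for each part, and give it to all inputs in that part. Fix $t\le T$. The replay rule is independent of these draws, and the states $(h_k,a_k^0,a_k^1,w_k)$ use only the nonces of the observed inputs. So the run through round $t$, together with a test point, can be coupled with a run that has independent nonces. The two agree unless two of the $N+1$ inputs share a part. This has probability at most $\binom{N+1}2N^{-3}\le1/N$, which is absorbed into the bound.
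\end{proof}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:lower}
Let $\alpha\in[1/2,1)$ and $n,d\ge1$. Let $F$ be the class of unions of at most $2d$ intervals in $[0,1]$, which has VC dimension $4d$, and let $D$ be uniform. For all sufficiently large $T$ and every learner, with or without nonces, there are a target $f^*\in F$, a replay rule, and a round $t\in[T^{1/3},T]$ with
\[
\E[L(f_t)]\ge\frac1{200}\Big(\frac d{\beta nt}\Big)^{1/\sqrt2}.
\]
\end{theorem}

The idea is to force two changes of mind. Suppose a learner has error $t^{-\gamma}$, and the target is a row of mass $1/K$ with a small hole in it. The learner does not see the row until about round $K$. By then it has answered $0$ on all but a $K^{-\gamma}$ fraction of the row. By round $T$ it must answer $1$ on all but a $KT^{-\gamma}$ fraction. The hole can be detected only on these two remnants. Choosing $K$ to balance them leaves a fraction $T^{-\gamma^2/(1+\gamma)}$. To find a hole of mass $T^{-\gamma}$ within $T$ rounds, the learner then needs $1-\gamma\ge\gamma^2/(1+\gamma)$, that is, $\gamma^2\le1/2$.

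\begin{proof}
Let $c=1/200$, $\lambda=\beta n/d$ and $\tau=\lambda T$, and set
\[
K=\lceil\tau^{2p-1}\rceil,\qquad M=\lceil\tau^{1-p}\rceil,\qquad T_1=\lceil K/(10\lambda)\rceil.
\]
Since $p(2p-1)=1-p$, we have $K^p\ge\tau^{1-p}$. For large $T$ we also have
\[
T^{1/3}\le T_1<T,\qquad \tau^p\le KM\le4\tau^p,\qquad (n/d+\lambda T_1)/K\le1/5.
\]

\emph{The instances.} Divide $[0,1]$ into $d$ equal intervals, called blocks. Divide each block into $K$ equal intervals, called rows, and each row into $M$ equal intervals, called cells. Each block is assigned a type $\sigma\in\{0,1,2\}$, a row $I$, and a cell $J$ of that row. Within the block, the target is the empty set for type $0$, row $I$ for type $1$, and row $I$ without cell $J$ for type $2$.

The replay rule uses the latest model, except in rounds $t>T_1$ on row $I$ of a block of type $1$ or $2$. There it mixes $f_{T_1}$ and $f_{t-1}$. It gives weight $1/(2\alpha)$ to $f_{T_1}$ if $f^*(x)=1$, and weight $1/(2\alpha)$ to $f_{t-1}$ if $f^*(x)=0$. On such an input, the probability of observing the label $1$ is as follows.
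\begin{center}
\begin{tabular}{c|cccc}
values of $(f_{T_1},f_{t-1})$ & $(0,1)$ & $(0,0)$ & $(1,1)$ & $(1,0)$\\ \hline
$f^*(x)=1$ & $1/2$ & $\beta$ & $1$ & $1/2+\beta$\\
$f^*(x)=0$ & $1/2$ & $0$ & $1-\beta$ & $1/2-\beta$
\end{tabular}
\end{center}
Call the input \emph{masked} if it falls in the first column. The two probabilities are equal on masked inputs, and differ by at most $2\beta$ otherwise.

\emph{Three runs.} Suppose that $\E[L(f_t)]\le c(\lambda t)^{-p}$ for all these instances and all $t\in[T_1,T]$. Draw the triples $(\sigma,I,J)$ of all blocks independently and uniformly, and select one block uniformly at random. From now on $I$ and $J$ refer to the selected block. Let run $\sigma$ be the run obtained by resetting its type to $\sigma$. Write $f_t^\sigma$ for the models of run $\sigma$, and $\ell_t^\sigma$ for the probability that $f_t^\sigma$ errs on a random input from the selected block. The average of $\ell_t^0,\ell_t^1,\ell_t^2$ is the expected loss on a random instance. Hence
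\begin{equation}\label{eq:three}
\ell_t^\sigma\le3c(\lambda t)^{-p}\qquad(T_1\le t\le T).
\end{equation}

Couple the runs using the same inputs, nonces and learner randomness. Through round $T_1$, make the same examples natural. After that, generate each label by comparing a shared uniform variable with the conditional probability of the label $1$.

\emph{Runs $1$ and $2$ often coincide.} Let $\mathcal E$ be the event that row $I$ receives no natural example through round $T_1$. It fails with probability at most $(n/d+\lambda T_1)/K\le1/5$. On $\mathcal E$, all three runs coincide through round $T_1$.

On $\mathcal E$, runs $1$ and $2$ can first differ in a round $t>T_1$ only on an unmasked input in cell $J$. Each such input causes a difference with probability at most $2\beta$. An unmasked input satisfies $f^0_{T_1}=1$ or $f^1_{t-1}=0$. Run $0$ is independent of $(I,J)$, so the part of cell $J$ where $f^0_{T_1}=1$ has expected mass $\ell^0_{T_1}/(dKM)$. Run $1$ is independent of the position of $J$ within row $I$, so the part where $f^1_{t-1}=0$ has expected mass at most $\ell^1_{t-1}/(dM)$. By a union bound and \eqref{eq:three}, the probability that runs $1$ and $2$ differ by round $T$ is at most
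\begin{align*}
\frac15+2\lambda\sum_{t=T_1+1}^T\Big(\frac{\ell^0_{T_1}}{KM}+\frac{\ell^1_{t-1}}M\Big)
&\le\frac15+6c\Big(\frac{10^p\,\tau}{K^p\cdot KM}+\frac{\tau^{1-p}}{(1-p)M}\Big)\\
&\le\frac15+6c\Big(10^p+\frac1{1-p}\Big)\le\frac15+52c<\frac12.
\end{align*}

\emph{Conclusion.} When runs $1$ and $2$ coincide through round $T$, every input in cell $J$ is misclassified in one of them. Therefore
\[
\ell_T^1+\ell_T^2\ge\frac1{2KM}\ge\frac{\tau^{-p}}8.
\]
But \eqref{eq:three} bounds this sum by $6c\tau^{-p}<\tau^{-p}/8$, a contradiction.
\end{proof}

\paragraph{Discussion.} With $d=1$, the proof uses only the grid structure, with a point in place of each cell. So with nonces, every VC class that contains all finite grids has optimal exponent exactly $1/\sqrt2$ for $\alpha\geq1/2$. This includes halfspaces in every dimension at least two.

The algorithm uses $\alpha$ only to choose $m$. If $\alpha$ is unknown, taking $m=d$ in \eqref{eq:general} gives error $\tilde O\big(\beta^{-1}(d/N)^{1/\sqrt2}\big)$, with the same exponent.

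\citet{amin} ask whether error $O(1/(nt))$ can be achieved in all rounds simultaneously. We do not address that question for the latest-model rule. Theorem~\ref{thm:lower} shows that the answer is negative as soon as a single older model remains in use in unknown, input-dependent proportions.

\section{Conclusion}

When old models persist and produce at least half of the labels, model collapse cannot in general be cured by a better algorithm. Finite VC dimension no longer suffices for learning, and $\rho(F)$ determines both learnability and the optimal rate. If inputs do not repeat, the learner can recover by keeping all of its models in agreement on a shrinking random set of inputs. The best rate it can then guarantee for VC classes is $t^{-1/\sqrt2}$, up to logarithmic factors.

Several questions remain. Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a squared logarithm, and the rule of Lemma~\ref{lem:pu} need not be computationally efficient. It would also be interesting to remove the horizon from Corollary~\ref{cor:hash}, and to find the optimal exponent when the natural labels are noisy.

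\begin{thebibliography}{99}

\bibitem[Amin et~al.(2026)]{amin}
K.~Amin, A.~Bie, W.~Kong, U.~Syed, and S.~Vassilvitskii.
Learning from synthetic data: Limitations of ERM.
In \emph{ALT}, 2026. arXiv:2601.15468.

\bibitem[Boucheron et~al.(2005)]{bbl}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: A survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem[Dmitriev et~al.(2025)]{dmitriev}
D.~Dmitriev, H.~E. Franck, C.~Heinzler, and A.~Sanyal.
Learning in an echo chamber: Online learning with replay adversary.
arXiv:2509.25135, 2025.

\bibitem[Hanneke(2024)]{hanneke}
S.~Hanneke.
The star number and eluder dimension: Elementary observations about the dimensions of disagreement.
In \emph{COLT}, 2024.

\bibitem[Hanneke and Yang(2015)]{hy}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16, 2015.

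\bibitem[Helmbold et~al.(1990)]{hsw}
D.~Helmbold, R.~Sloan, and M.~K. Warmuth.
Learning nested differences of intersection-closed concept classes.
\emph{Machine Learning}, 5, 1990.

\bibitem[Kanabar and Gastpar(2026a)]{kg1}
M.~Kanabar and M.~Gastpar.
Model non-collapse: Minimax bounds for recursive discrete distribution estimation.
\emph{IEEE Transactions on Information Theory}, 72, 2026. arXiv:2501.19273.

\bibitem[Kanabar and Gastpar(2026b)]{kg2}
M.~Kanabar and M.~Gastpar.
Minimax bounds for watermarked and masked recursive discrete distribution estimation.
arXiv:2608.31091, 2026.

\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer}
J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein.
A watermark for large language models.
In \emph{ICML}, 2023.

\bibitem[Liu et~al.(2002)]{liu}
B.~Liu, W.~S. Lee, P.~S. Yu, and X.~Li.
Partially supervised classification of text documents.
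In \emph{ICML}, 2002.

\bibitem[Massart and N\'ed\'elec(2006)]{massart}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34, 2006.

\bibitem[Natarajan(1987)]{natarajan}
B.~K. Natarajan.
On learning Boolean functions.
In \emph{STOC}, 1987.

\bibitem[Racca et~al.(2026)]{racca}
G.~Racca, M.~Valko, and A.~Sanyal.
Language generation with replay: A learning-theoretic view of model collapse.
arXiv:2603.11784, 2026.

\bibitem[Shumailov et~al.(2024)]{shumailov}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal.
AI models collapse when trained on recursively generated data.
\emph{Nature}, 631, 2024.

\bibitem[Sloan(1988)]{sloan}
R.~Sloan.
Types of noise in data for concept learning.
In \emph{COLT}, 1988.

\bibitem[Wang et~al.(2026)]{wang}
K.~Wang, H.~Niu, and D.~Li.
Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training.
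arXiv:2602.16065, 2026.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pu}}\label{app:pu}

We use two standard facts about a family of sets of VC dimension at most $d$. By Sauer's lemma, it induces at most $(m+1)^d$ subsets of any $m$ points. By the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl}, with probability at least $1-\delta$ over $m$ i.i.d.\ points from a distribution $P$, every set $S$ in the family satisfies
\[
P(S)-P_m(S)\le2\sqrt{\zeta P(S)},\qquad\zeta=\frac{d\log(2m+1)+\log(4/\delta)}m,
\]
where $P_m$ is the empirical measure. In particular, $P(S)\le2P_m(S)+4\zeta$.

\emph{The rule.} For $h,h'\in F$, let $Z(h,h')$ be the set of reserved examples with $h(x)\ne b$ and $h'(x)=b$. Define
\[
\mathrm{score}(h)=\max\big\{|Z(h,h')|:\ h'\in F,\ Z(h,h')\text{ contains no confirmed example}\big\}.
\]
The maximum exists because $Z(h,h)$ is empty. Among the concepts that agree with all confirmed examples, select one of minimum score and call it $h$. Confirmed labels are correct, so $f^*$ is a candidate.

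\emph{Few reserved examples are misclassified.} Put $\delta=1/m$ and $s=(d\log(m+1)+\log(1/\delta))/\beta$. Condition on the inputs and nonces. As $h'$ ranges over $F$, there are at most $(m+1)^d$ sets $Z(f^*,h')$. Each example is natural independently with probability at least $\beta$. So with probability at least $1-\delta$, each of these sets that has more than $s$ elements contains a natural example. Such an example has $y=f^*(x)\ne b$, and is therefore confirmed. On this event, $\mathrm{score}(h)\le\mathrm{score}(f^*)\le s$.

The reserved examples on which $h\ne f^*$ are those in $Z(h,f^*)\cup Z(f^*,h)$. Both $h$ and $f^*$ agree with every confirmed example, so neither set contains one. Their sizes are therefore at most $\mathrm{score}(h)$ and $\mathrm{score}(f^*)$ respectively, for a total of at most $2s$.

\emph{Generalization.} The sets $S_f=\{(x,b,u):u\le a^b(x),\ f(x)\ne f^*(x)\}$, for $f\in F$, form a family of VC dimension at most $d$. So with probability at least $1-2\delta$ we have $P(S_h)\le4s/m+4\zeta$, where $P$ is the law of $(x,b,u)$. Finally,
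\[
\E_x\big[\max\{a^0(x),a^1(x)\}\indic{h(x)\ne f^*(x)}\big]\le\min\{1,2P(S_h)\}.
\]
The expectation of the left side is at most $8s/m+8\zeta+2/m=O\big(d\log(2m)/(\beta m)\big)$. \qed

\subsection{Grids}\label{app:grid}

For unions of two intervals, place the rows one after another on the line. A row with one point removed is cut out by at most two intervals.

For halfplanes, let $l_i(u)=i^2-2iu$ be the tangent to the parabola $v=-u^2$ at $u=i$. For a small $\delta>0$, place point $j$ of row $i$ at
\[
u=i+\delta j,\qquad v=l_i(u)+\delta^2j^2.
\]
As $\delta\to0$, the value of $v-l_i(u)$ tends to $-(i'-i)^2$ on row $i'$. So for small $\delta$, the halfplane $v\ge l_i(u)-1/2$ selects exactly row $i$. Similarly, the halfplane
\[
v\ge l_i(u)+2\delta j(u-i)-\delta^2j^2+\delta^2/2
\]
misses all other rows. It contains point $j'$ of row $i$ if and only if $(j'-j)^2\ge1/2$, so it selects row $i$ without point $j$. A distant halfplane gives the empty set.

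\subsection{Models with Random Outputs}\label{app:stochastic}

\citet{amin} also allow a model to draw a fresh random label on each query. We identify such a model with the function $f_t$ that gives the probability of the label $1$. For $\alpha>1/2$, this freedom does not restore learnability or improve the exponent, provided the replay rule may depend on the released models.

\begin{proposition}
Let $\alpha\in(1/2,1)$ and $\kappa=1-1/(2\alpha)$. Allow models with random outputs, and replay rules that depend on the released models. Then Corollary~\ref{cor:grid} still holds, and Theorem~\ref{thm:lower} holds with $\kappa/200$ in place of $1/200$.
\end{proposition}

\begin{proof}
Suppose that on some input one released model has value at most $\kappa$ and another has value at least $1-\kappa$. By mixing them, the rule can make a synthetic label equal to $1$ with any probability in $[\kappa,1-\kappa]$. Let it choose $\kappa$ if the true label is $1$, and $1-\kappa$ if the true label is $0$. Since $\beta+\alpha\kappa=\alpha(1-\kappa)=1/2$, the observed label is a fair coin in both cases.

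For Theorem~\ref{thm:lower}, call an input masked if $f_{T_1}\le\kappa$ and $f_{t-1}\ge1-\kappa$ there. On the rows where the original rule mixes two models, use the mixture above on masked inputs, and the latest model on the others. The label probabilities in runs $1$ and $2$ again agree on masked inputs, and they differ by at most $\beta$ otherwise. By Markov's inequality, the two bounds on the unmasked mass grow by a factor of at most $1/\kappa$. The rest of the proof is unchanged, with $c=\kappa/200$.

For Corollary~\ref{cor:grid}, suppose a learner has error at most $\varepsilon_t\to0$ on all instances. Choose, in this order,
\[
T_1\text{ with }\varepsilon_{T_1}\le\tfrac\kappa{10},\qquad K=10n(T_1+1),\qquad T_2>T_1\text{ with }\varepsilon_{T_2}\le\tfrac\kappa{10K},\qquad M=10n(T_2+1).
\]
Let $D$ be uniform on a $K\times M$ grid, and let $z$ be a uniformly random grid point. Couple runs $0$, $1$ and $2$, whose targets are the empty set, the row of $z$, and that row without $z$. Use the latest-model rule through round $T_2$. Each of the following events has probability at most $1/10$:
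\begin{itemize}\itemsep=0in
\item the row of $z$ is sampled by round $T_1$;
\item $z$ is sampled by round $T_2$;
\item $f^0_{T_1}(z)>\kappa$;
\item $f^1_{T_2}(z)<1-\kappa$.
\end{itemize}
The first two bounds are union bounds, and the last two follow from Markov's inequality. Fix a $z$ for which, with positive probability, none of these events occurs. In that case runs $1$ and $2$ coincide through round $T_2$, with $f_{T_1}(z)\le\kappa$ and $f_{T_2}(z)\ge1-\kappa$. From then on, use the mixture above at $z$ whenever these two inequalities hold, and the latest model otherwise. With positive probability the two runs then coincide forever, although their targets differ at $z$. This contradicts $\varepsilon_t\to0$.
\end{proof}

\end{document}
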